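\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf Single-token and Two-token Equilibria\\ without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the theorems of Kiayias, Lazos and Penna on the monetary policy of proof-of-stake blockchains. We work in their model, where each player takes prices, and the stakes and payments of the others, as given. Their main theorem concerns symmetric equilibria whose token price changes at a constant rate other than the risk-free rate. It says that, after the initial round, fees are a fixed multiple of the service value and stake is a fixed multiple of the rewards. We derive it, and its two-token version, from three trades that are each undone after one round.

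We also prove their existence theorem for a two-token mechanism with a stable payment token and no buybacks, for bounded positive service values and nondegenerate concave sharing rules. The proof is a tangent line and a telescoping sum. It prices the staking token at the present value of its marginal rewards, and we show that no other price supports the prescribed strategies. No value function, envelope argument or external theorem on dynamic optimization is used.
\end{abstract}

\section{Introduction}

A proof-of-stake blockchain has two sources of demand for its tokens. \emph{Users} need them to pay fees, and \emph{validators} stake them to compete for rewards. \citet{KLP}, henceforth KLP, showed how a protocol can adjust the rewards so that the second demand offsets changes in the first. Their policy, called quantitative rewarding, aims to keep the price stable without buying tokens back. Its analysis requires answers to two questions about an infinite-horizon game.
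\begin{enumerate}
\item {\bf Structure.} What must an equilibrium with stable prices look like? KLP's main theorem (their Theorem~1, extended to two tokens in Theorem~3) answers this. Their no-buyback bounds (Theorems~2 and~4) follow from it by counting tokens.
\item {\bf Existence.} Are the strategies prescribed by their two-token mechanism optimal against all deviations? This is their Theorem~5.
\end{enumerate}
KLP treat both questions by dynamic programming. For the first, they write a Bellman equation for each kind of player and differentiate its value function, with separate cases according to whether users exhaust their holdings. For the second, they appeal to concavity of the utilities and to a verification theorem of \citet{SL}. We show that none of this machinery is needed.

\subsection{Main contributions}

Our proofs compare what a token costs with what it earns one round later.
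\begin{quote}
{\bf Hold, spend, or stake.} An extra token can be held idle, spent on the service, or staked. Each use has an explicit one-round gain, which cannot be positive at equilibrium. Conversely, upper bounds on the one-round gains telescope to a bound for every deviation.
\end{quote}
Our theorems carry the same numbers as in the arXiv version of KLP of February 2025.
\begin{itemize}
\item \emph{Structure.} In a symmetric equilibrium whose price changes at a constant rate other than the risk-free rate, the service-to-fees and rewards-to-stake ratios are constant from round $1$ on (Theorem~\ref{th:main}). The proof is one sign check and two derivatives of explicit functions of one variable. It covers all differentiable sharing rules, and it carries over to two tokens (Theorem~\ref{th:two}). It replaces KLP's Lemmas~1--3 as well as the deductions from them.
\item \emph{Existence.} For bounded positive service values and nondegenerate concave sharing rules, the two-token mechanism has the equilibrium that KLP describe (Theorem~\ref{th:exist}). The proof needs only a tangent line to each sharing rule. It does not need concave utilities, which these assumptions do not in fact guarantee (Appendix~\ref{app:compare}).
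\end{itemize}
One point in the existence theorem has to be made precise. KLP give a recursion for the price of the staking token and ask for initial values large enough to keep it nonnegative. Exactly one solution of that recursion supports their strategies (Proposition~\ref{pr:price}), and Theorem~\ref{th:exist} uses that solution.

\medskip
\noindent{\bf Related work.}
The model, the mechanism and the five theorems are due to KLP. They build on \citet{LW} and credit the steps of their proofs to \citet{Haf}. We know of no other proof of these theorems; the later model of \citet{PS} has exogenous prices and addresses a different question. The ideas we use are classical, and our contribution is to show that they suffice here. Deriving Euler equations by a one-period perturbation, and proving their sufficiency by telescoping, is textbook material for concave problems \citep[Section~4.5]{SL}. With proportional sharing, each round is a contest in the sense of \citet{Tul}. Closest to our argument, \citet{KLS} write utilities as sums of one-round terms in a token economy with a continuum of agents. They observe that nobody holds idle tokens that return less than the risk-free rate. A discounted wealth process like the one in our existence proof appears in \citet[Section~3]{Tang}, for proportional rewards and exogenous prices. Proposition~\ref{pr:price} adapts the no-bubble argument of \citet{Koc}; see also \citet{Kam}.

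\section{Model and notation (single token)}\label{sec:model}

There are $m\ge2$ users and $n\ge2$ validators. Round $t=0,1,\dots$ has a token price $p_t>0$, a service value $S_t$ and a reward pool of $R_t\ge0$ tokens. The sharing rules $r,s\colon[0,1]\to\mathbb R$ are differentiable on $(0,1)$, and $g=g(n)>0$ is a constant. Figure~\ref{fig:notation} relates our symbols to those of KLP. A round has two parts.

\paragraph{Subround I (staking and payment).} Each validator stakes all her tokens and incurs a fixed cost $v$. If she owns a fraction $\theta$ of the total stake, she receives $R_t\,r(\theta)$ tokens. Each user pays any part of her holding to the system. If she contributes a fraction $\theta$ of the total payment, she obtains service worth $gS_t\,s(\theta)$.

\paragraph{Subround II (trading).} Each player trades at price $p_t$ to any nonnegative holding, which she carries into round $t+1$.

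\medskip
A player's \emph{payoff} in a round is her net revenue from trading, plus the service obtained or minus the cost $v$. Her \emph{utility} is the sum of her payoffs discounted by a factor $\delta\in(0,1)$ per round. Initial holdings are given.

\begin{figure}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Symbol & Meaning & In KLP\\ \hline
$p_t$ & token price & $\mathbb{PRICE}^{(t)}$\\
$X_t$ & total holding of the validators entering round $t$ & $n\,\mathbb{TK}_V^{(t)}$\\
$Y_t$ & total holding of the users entering round $t$ & $m\,\mathbb{TK}_U^{(t)}$\\
$\sigma$ & service-to-fees ratio & Ser2Fees\\
$\rho$ & rewards-to-stake ratio & Rew2Stake\\ \hline
\end{tabular}
\caption{Correspondence of symbols.}\label{fig:notation}
\end{figure}

\begin{definition}[symmetric equilibrium]\label{def:eq}
Prices and strategies with finite utilities form a \emph{symmetric equilibrium} if no player can increase her utility by deviating, and, for every $t$, each validator enters round $t$ with $X_t/n>0$ tokens and each user with $Y_t/m>0$ tokens.
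\end{definition}

\begin{remark}[deviations]
As in KLP's computation of best responses, a deviating player takes as given the prices and the other players' stakes and payments in every round. As in their utility function, the cost $v$ is incurred whatever the stake. If the series for a deviation does not converge, we credit the deviator with the upper limit of its partial sums.
\end{remark}

Theorems~\ref{th:main}--\ref{th:two} need neither of the following assumptions.

\begin{assumption}[service value]\label{as:S}
The sequence $S_t$ is positive and bounded.
\end{assumption}

\begin{assumption}[sharing rules]\label{as:rs}
The rules $r$ and $s$ are concave, and they are nondegenerate in the sense that $r'(1/n)$, $s'(1/m)$ and $r(1/n)$ are positive.
\end{assumption}

KLP leave the conditions $S_t>0$ and $r(1/n)>0$ implicit. Their mechanism needs them, since it makes the users' holdings proportional to $S_t$ and the rewards proportional to $1/r(1/n)$.

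\section{Single token equilibria}

\subsection{Analysis of one round}

Suppose that all validators stake equally, and one of them adds a fraction $h\ge-1/n$ of the total to her stake. Her share becomes $(1/n+h)/(1+h)$. The same holds for users' payments, with $m$ in place of $n$. Per unit of $R_t$ or $S_t$, her allocation therefore changes by
\[
\Delta_R(h)=r\Big(\frac{1/n+h}{1+h}\Big)-r\Big(\frac1n\Big),
\qquad
\Delta_S(h)=g\,s\Big(\frac{1/m+h}{1+h}\Big)-g\,s\Big(\frac1m\Big).
\]
Put
\[
\kappa_R=\frac{n-1}{n}\,r'(1/n),\qquad \kappa_S=g\,\frac{m-1}{m}\,s'(1/m).
\]

\begin{lemma}\label{le:share}
We have $\Delta_R'(0)=\kappa_R$ and $\Delta_S'(0)=\kappa_S$. Under Assumption~\ref{as:rs}, moreover, $\Delta_R(h)\le\kappa_Rh$ for all $h\ge-1/n$ and $\Delta_S(h)\le\kappa_Sh$ for all $h\ge-1/m$.
\end{lemma}

\begin{proof}
The validator's share equals $\frac1n+\frac{n-1}{n}\cdot\frac{h}{1+h}$, which gives the derivative. A concave $r$ lies below its tangent at $1/n$, so $\Delta_R(h)\le\kappa_R\frac{h}{1+h}\le\kappa_Rh$. The argument for $\Delta_S$ is identical.
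\end{proof}

\subsection{Generic symmetric equilibria}

\begin{definition}[$\gamma$-stable prices]
Let $\gamma>0$ and $\gamma\ne\delta$. Prices are \emph{$\gamma$-stable} if $p_{t-1}=\gamma p_t$ for all $t\ge1$. Constant prices are the case $\gamma=1$.
\end{definition}

\begin{theorem}\label{th:main}
Every symmetric equilibrium with $\gamma$-stable prices is \emph{generic}. That is, there are constants $\sigma$ and $\rho$ such that, for all $t\ge1$:
\begin{enumerate}
\item $S_t/(p_tY_t)=\sigma$;
\item $R_t/X_t=\rho$;
\item $p_{t-1}=\delta p_t\,\sigma\kappa_S=\delta p_t\,(1+\rho\kappa_R)$;
\item each user pays her whole holding $Y_t/m$ and then buys $Y_{t+1}/m$ tokens.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t\ge1$. Let one player buy $\eps$ extra tokens at the end of round $t-1$, where $\eps$ may be negative, and trade back to her equilibrium holding at the end of round $t$. Only her payoffs in these two rounds change. Her gain, discounted to round $t-1$, cannot be positive. We compute it for three uses of the tokens.

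\smallskip
\emph{Hold.} A user who leaves $z\ge0$ tokens unspent in round $t$ can leave $z+\eps$ instead, for any $\eps\ge-z$, without changing her payment. She gains
\[
(\delta p_t-p_{t-1})\,\eps .
\]
The coefficient is nonzero because $\gamma\neq\delta$. Taking $\eps>0$ shows that it is negative, and taking $\eps=-z$ then shows that $z=0$. This proves item~4. In particular, all users pay equally.

\smallskip
\emph{Spend.} A user who adds the $\eps$ tokens to her payment gains
\[
\delta S_t\,\Delta_S(\eps/Y_t)-p_{t-1}\eps .
\]

\emph{Stake.} A validator who stakes them, and then sells them along with the extra reward, gains
\[
\delta\big(p_t\eps+p_tR_t\,\Delta_R(\eps/X_t)\big)-p_{t-1}\eps .
\]

Holdings are positive, so the last two trades are feasible for small $\eps$ of either sign. Both gains are maximal at $\eps=0$, so their derivatives vanish there. Dividing by $\delta p_t$ gives
\[
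\kappa_S\,\frac{S_t}{p_tY_t}=\frac\gamma\delta,
\qquad
\kappa_R\,\frac{R_t}{X_t}=\frac\gamma\delta-1 .
\]
The right-hand sides are nonzero and independent of $t$. Hence $\kappa_S,\kappa_R\neq0$, and items 1--3 follow.
\end{proof}

\subsection{Consequences of no buybacks}

\begin{definition}[no buyback]
There is \emph{no buyback} in a round if the users' net purchases are at least the validators' net sales. The condition is \emph{tight} if the two are equal.
\end{definition}

Theorem~\ref{th:main} turns this condition into the recursion behind KLP's explosion of rewards. For completeness we include their token count in Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:nobuy}
In a symmetric equilibrium with $\gamma$-stable prices, there is no buyback in round $t\ge1$ if and only if
\[
R_{t+1}\ge(1+a)R_t-b\,\gamma^{t+1}S_{t+1},
\qquad\text{where}\quad a=\rho\,n\,r(1/n),\quad b=\frac{\rho}{\sigma p_0}.
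\]
The same is true for $t=0$ if items 2 and 4 of Theorem~\ref{th:main} hold in round $0$.
\end{theorem}

\section{The two-token model}

Validators now stake a token $\A$ with price $p_t>0$, and users pay with a token $\B$ with price $q_t>0$. Everyone may hold and trade both. A validator with a fraction $\theta$ of the stake receives $R^\A_t\,r(\theta)$ tokens $\A$ and $R^\B_t\,r(\theta)$ tokens $\B$, where $R^\A_t,R^\B_t\ge0$. The reward pool is thus worth
\[
W_t=p_tR^\A_t+q_tR^\B_t .
\]
In Definition~\ref{def:eq}, $X_t$ now counts the validators' tokens $\A$ and $Y_t$ the users' tokens $\B$. The no buyback condition applies to each token separately. A token carried into a round is \emph{idle} if it is neither staked nor spent in that round.

\subsection{Generic symmetric equilibria}

\begin{theorem}\label{th:two}
Every symmetric equilibrium in which the price of $\B$ is $\gamma$-stable is generic. That is, in every round $t\ge1$ no token $\B$ is idle, the ratio $S_t/(q_tY_t)$ has the same value, and
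\begin{equation}\label{eq:prices}
q_{t-1}=\delta\,\frac{\kappa_SS_t}{Y_t},
\qquad
p_{t-1}=\delta\Big(p_t+\frac{\kappa_RW_t}{X_t}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Use the three trades of Theorem~\ref{th:main}. Holding $\eps$ more idle tokens $\B$ gains any player $(\delta q_t-q_{t-1})\eps$, so none is idle, as before. Spending gains $\delta S_t\Delta_S(\eps/Y_t)-q_{t-1}\eps$, and staking gains $\delta(p_t\eps+W_t\Delta_R(\eps/X_t))-p_{t-1}\eps$. Their derivatives vanish at $\eps=0$, which is \eqref{eq:prices}. The first equation gives $\kappa_SS_t/(q_tY_t)=\gamma/\delta$.
\end{proof}

\subsection{No buybacks with two tokens}

Under Assumption~\ref{as:rs}, put
\[
L=\frac{\delta\kappa_S}{n\,r(1/n)}>0 .
\]
The next bound is again a token count, given in Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:nobuy-two}
Under Assumption~\ref{as:rs}, consider a symmetric equilibrium in which the price of $\B$ is $\gamma$-stable. If there is no buyback in round $t$, then $q_tR^\B_t\le LS_{t+1}$. If also $W_{t+1}>0$, then users carry no tokens $\A$ into round $t+1$, and $X_{t+1}\ge X_t$.
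\end{theorem}

\subsection{The stable price mechanism}

KLP's mechanism attains this bound. Fix any price $q>0$ for $\B$ and any total stake $X>0$.
\begin{enumerate}
\item \emph{System.} The rewards are $R^\A_t=0$ and $R^\B_t=LS_{t+1}/q$, so that $W_t=LS_{t+1}$.
\item \emph{Users.} Let $Y_t=\delta\kappa_SS_t/q$. Each user enters round $t$ with $Y_t/m$ tokens $\B$ and nothing else, spends them all, and buys $Y_{t+1}/m$ tokens $\B$.
\item \emph{Validators.} Each validator enters every round with $X/n$ tokens $\A$ and nothing else, and sells all her rewards.
\item \emph{Prices.} These are $q_t=q$ and
\begin{equation}\label{eq:pv}
p_t=\frac{\kappa_R}{X}\sum_{k\ge1}\delta^kW_{t+k}.
\end{equation}
\end{enumerate}

\begin{theorem}\label{th:exist}
Under Assumptions~\ref{as:S} and~\ref{as:rs}, these strategies and prices form a symmetric equilibrium. The price of $\B$ is constant, and the no buyback condition is tight in every round.
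\end{theorem}

\begin{proof}
The sequences $Y_t$, $W_t$ and $p_t$ are positive and bounded, so the prescribed utilities are finite. Nobody trades $\A$, and the validators sell $n\,r(1/n)R^\B_t=Y_{t+1}$ tokens $\B$, exactly what the users buy. Define $p_{-1}$ by \eqref{eq:pv} and put $q_{-1}=q$. Then \eqref{eq:prices} holds for all $t\ge0$ by construction. In particular $p_t\le p_{t-1}/\delta$.

Let one player deviate arbitrarily. Let $D_t$ be the resulting increase in her payoff in round $t$. Let $w_t$ be the increase in the value of her holdings at the end of round $t$, at that round's prices. Initial holdings are given, so $w_{-1}=0$. We claim that
\begin{equation}\label{eq:step}
D_t+w_t\le w_{t-1}/\delta\qquad(t\ge0).
\end{equation}
Trading exchanges tokens for money of equal value, so $D_t+w_t$ can be computed before Subround~II.

Suppose that she is a validator who stakes $X/n+\eps$ and has $z\ge0$ idle tokens $\B$. By Lemma~\ref{le:share} and \eqref{eq:prices},
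\[
D_t+w_t=p_t\eps+W_t\,\Delta_R(\eps/X)+qz
\le\frac{p_{t-1}\eps+qz}{\delta}=\frac{w_{t-1}}{\delta}.
\]
Suppose that she is a user who pays $Y_t/m+\eps$ and has $z\ge0$ idle tokens $\B$ and $z'\ge0$ idle tokens $\A$. In the same way,
\[
D_t+w_t=S_t\,\Delta_S(\eps/Y_t)+qz+p_tz'
\le\frac{q\eps+qz+p_{t-1}z'}{\delta}=\frac{w_{t-1}}{\delta}.
\]
This proves \eqref{eq:step}. Multiplying it by $\delta^t$ and summing gives
\[
\sum_{t=0}^T\delta^tD_t\le-\delta^Tw_T .
\]
The deviator's holdings are nonnegative, so $-w_T$ is at most the value of her prescribed holdings, which is bounded. The upper limit of the left-hand side as $T\to\infty$ is therefore at most $0$, and the deviation does not increase her utility.
\end{proof}

The choice \eqref{eq:pv} costs no generality, as we show in Appendix~\ref{app:proofs}.

\begin{proposition}\label{pr:price}
In the setting of Theorem~\ref{th:exist}, keep the rewards, the strategies and the price of $\B$. Then \eqref{eq:pv} is the only price path of $\A$ for which they form an equilibrium.
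\end{proposition}

\section{Conclusions and research directions}

Because trading resets a player's holdings in every round, KLP's equilibria can be analyzed one round at a time. The slope in Lemma~\ref{le:share} gives their structure, and the tangent bound in the same lemma gives existence. Formula \eqref{eq:pv} also shows where foresight is used. The rewards and strategies look one round ahead, while the price of the staking token reflects the whole future of the service value. It would be interesting to know how much of the argument survives when players hold different beliefs about that future.

\appendix

\section{Postponed proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:nobuy}}
By Theorem~\ref{th:main}, the users buy $Y_{t+1}=\gamma^{t+1}S_{t+1}/(\sigma p_0)$ tokens. The validators sell $X_t+n\,r(1/n)R_t-X_{t+1}$. We have $\rho>0$, because rewards are nonnegative and $\gamma\ne\delta$. Multiplied by $\rho$, the two quantities become $b\,\gamma^{t+1}S_{t+1}$ and $(1+a)R_t-R_{t+1}$. Comparing them gives the claim. \qed

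\subsection{Proof of Theorem~\ref{th:nobuy-two}}
Apply Theorem~\ref{th:two} to round $t+1$. The validators carry no tokens $\B$ into it, so in round $t$ they sell at least $n\,r(1/n)R^\B_t$. The users buy at most $Y_{t+1}=\delta\kappa_SS_{t+1}/q_t$. No buyback therefore gives $q_tR^\B_t\le LS_{t+1}$.

If $W_{t+1}>0$, then $p_t>\delta p_{t+1}$ by \eqref{eq:prices}. A user who carried $z>0$ tokens $\A$ into round $t+1$ would gain $(p_t-\delta p_{t+1})z>0$ by selling them and repurchasing them a round later. So users carry none, and their net purchases of $\A$ in round $t$ are at most $0$. By no buyback, so are the validators' net sales. Hence $X_{t+1}\ge X_t$. \qed

\subsection{Proof of Proposition~\ref{pr:price}}
Let $p'_t$ be an equilibrium price path of $\A$, and let $p_t$ be given by \eqref{eq:pv}. Both satisfy the second equation of \eqref{eq:prices}, the former by Theorem~\ref{th:two}. Hence $p'_t=p_t+\beta\delta^{-t}$ for a constant $\beta$. Let a validator buy $\eps$ extra tokens $\A$ in round $0$, keep them forever, and continue to sell all her rewards. By Lemma~\ref{le:share} and \eqref{eq:pv}, she gains
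\[
\Delta_R(\eps/X)\sum_{t\ge1}\delta^tW_t-(p_0+\beta)\eps=-\beta\eps+o(\eps).
\]
Small $\eps$ of either sign is feasible, so $\beta=0$. \qed

\section{Comparison with the statements and proofs of KLP}\label{app:compare}

\paragraph{Structure theorems.}
Theorem~\ref{th:main} has KLP's conclusion, without their concavity assumption. Theorem~\ref{th:two} covers all differentiable rules, whereas KLP state it for proportional ones. Their proofs differentiate value functions without establishing differentiability, and they start from equal payments by the users. Here there is no value function, and equal payments are derived.

\paragraph{No-buyback bounds.}
KLP state Theorems~2 and~4 for generic equilibria. In these, the price of the payment token is geometric, and hence $\gamma$-stable unless $\gamma=\delta$. Their proofs exclude that case as well, by dividing by $\rho$ in Theorem~2 and explicitly in Theorem~4. Their argument about token $\A$ likewise uses positive rewards.

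\paragraph{Concavity.}
Concave sharing rules need not give concave utilities. Take $r(\theta)=\theta-\theta^2$, from KLP's Example~1, with $n\ge3$. A validator who stakes $x$ against a total of $c$ staked by the others receives the fraction $cx/(x+c)^2$ of the pool. This is strictly convex for $x>2c$, so the concavity step in their existence proof does not apply. Lemma~\ref{le:share}, and with it Theorem~\ref{th:exist}, covers this rule.

\paragraph{The price of the staking token.}
For proportional rules, KLP's recursion for the price of $\A$ is the second equation of \eqref{eq:prices}. Since \eqref{eq:pv} is bounded, the nonnegative solutions are $p_t+\beta\delta^{-t}$ with $\beta\ge0$. Theorem~\ref{th:exist} proves that their strategies are an equilibrium for the smallest solution. By Proposition~\ref{pr:price} they are not an equilibrium for any larger one, so their theorem cannot be read as allowing every sufficiently high initial price.

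\end{document}
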